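# A ONE-MATRIX PROOF OF FOSTER'S WORST-CASE BOUND

Claude

*Autonomous unpublished manuscript*

Foster (1991) combined $d$ probability forecasts of a binary sequence by penalized least squares over the simplex. He showed that on every sequence the total squared error after $n$ steps exceeds that of any fixed convex combination by at most $2+d\log(d(n+1))$. We give a simpler proof, which applies Hadamard's inequality once, to a matrix of determinant one. It uses no matrix inverses, rank-one updates or eigenvalues. The same matrix, slightly modified, gives the bound $(d-1)\log(n+2)$, and for this predictor the coefficient $d-1$ cannot be lowered.

*Key words and phrases.* Combining forecasts, worst-case behavior, mean square error, Hadamard's inequality.

## 1. Introduction and summary.

The setting is that of Foster (1991). The data $R=(R_1,R_2,\dots)$ form an arbitrary sequence of zeros and ones. A predictor $M$ announces at each time $i$ a number $M(i)\in[0,1]$ that depends only on $R_1,\dots,R_{i-1}$. Its mean square error over the first $n$ steps is

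$$\overline Q_R(M,n)=\frac1n\sum_{i=1}^n\big(M(i)-R_i\big)^2 .$$

**Definition.** A predictor $S$ is *as strong as* $M$ if $\liminf_{n\to\infty}\big(\overline Q_R(M,n)-\overline Q_R(S,n)\big)\ge0$ for every $R$.

Given $d$ predictors, Foster weights them by penalized least squares on the past data. His main theorem says that the result is as strong as every fixed convex combination of them, and that its mean square error is larger by at most $(2+d\log(d(n+1)))/n$. Our purpose is to prove this theorem more simply, for the same predictor and with no loss in the constants. All logarithms are natural.

The shortest earlier argument we know is a streamlined form of Foster's. A telescoping sum and the first-order condition for a minimum reduce the problem to bounding a sum of one-step gains $r_i$. With $f(i)$ the vector of forecasts at time $i$ and $G_i=I+\sum_{j\le i}f(j)f(j)^T$, one then shows

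$$r_i\le f(i)^TG_i^{-1}f(i)=1-\frac{\det G_{i-1}}{\det G_i}\le\log\det G_i-\log\det G_{i-1}.$$

This requires inverting $G_i$, maximizing a quadratic and proving an identity for the determinant of a rank-one update. After a second telescoping sum, $\det G_n$ is bounded by its eigenvalues or by Hadamard's inequality.

This summed estimate is now called the elliptical potential lemma. Versions of it are used for ridge regression by Azoury and Warmuth (2001) and Cesa-Bianchi and Lugosi (2006, Section 11.7), for constrained problems by Hazan, Agarwal and Kale (2007), and recently by Pai and Zheng (2026). Zhdanov and Vovk (2009) treat ridge regression through Gaussian integrals, but still need the rank-one identity. Carpentier, Vernade and Abbasi-Yadkori (2020) replace that identity by the inequalities of Weyl and von Neumann.

We keep Foster's opening reduction, and we keep Hadamard's inequality. The inverse, the maximization, the rank-one identity and the second telescoping sum are all replaced by one subtraction of columns. The closest use of Hadamard's inequality that we know is by DeVore, Petrova and Wojtaszczyk (2013, Lemma 2.1), who apply it to a rotated triangular matrix in a study of greedy approximation. We have not seen the matrix of Section 2 elsewhere. Our constants are better than Foster's, but the older method can also be sharpened; the contribution here is the proof.

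## 2. Exploring a determinant.

The one result we cite in the proofs is *Hadamard's inequality*: for a real square matrix $C$, $(\det C)^2$ is at most the product of the squared lengths of the columns [Horn and Johnson (2013), Section 7.8]. It holds because orthogonalizing the columns one after another preserves the determinant and lengthens none of them.

**Example.** Let $f(1),f(2),f(3)$ and $y_1,y_2,y_3$ be vectors in $\mathbb R^d$, and consider

$$\begin{pmatrix}
I&y_1&y_2&y_3\\
f(1)^T&1+f(1)^Ty_1&f(1)^Ty_2&f(1)^Ty_3\\
f(2)^T&0&1+f(2)^Ty_2&f(2)^Ty_3\\
f(3)^T&0&0&1+f(3)^Ty_3
\end{pmatrix}.$$

Using the first $d$ columns to clear $y_1,y_2,y_3$ from the top also clears everything else above the diagonal, and leaves ones on the diagonal. So the determinant is 1, whatever the vectors are, and the columns cannot all be short.

The lemma records this for general $n$. For $y\in\mathbb R^d$, write

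$$q_i(y)=y^Ty+\sum_{j=1}^i\big(f(j)^Ty\big)^2 .$$

**Lemma 1.** *Let $f(1),\dots,f(n)\in[0,1]^d$ and $y_1,\dots,y_n\in\mathbb R^d$. Then*

$$\prod_{i=1}^n\Big(1+2f(i)^Ty_i+q_i(y_i)\Big)\ge(n+1)^{-d},$$

*and every factor is nonnegative.*

**Proof.** Let $A$ be the $(d+n)\times d$ matrix consisting of the identity above the rows $f(1)^T,\dots,f(n)^T$. Form $c_i$ from $Ay_i$ by adding 1 to entry $d+i$ and replacing all later entries by 0. The $i$th factor of the product is the squared length of $c_i$.

Let $C=[A,c_1,\dots,c_n]$. The vector $Ay_i$ is a combination of the first $d$ columns, so subtracting it from $c_i$ does not change $\det C$. It leaves 1 in entry $d+i$ and zeros above. After these subtractions the matrix is lower triangular with unit diagonal, so $\det C=1$.

Each of the $d$ columns of $A$ has squared length at most $n+1$. Now apply Hadamard's inequality to $C$. □

## 3. Results.

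Let $\mathscr D=\{f_1,\dots,f_d\}$ be a set of predictors and put $f(i)=[f_1(i),\dots,f_d(i)]^T$. Let $B=\{w\in\mathbb R^d: w_k\ge0,\ \sum_k w_k=1\}$. The convex hull of $\mathscr D$ consists of the predictors $M(i)=w^Tf(i)$ with $w\in B$. For $i\ge0$, set

$$F_i(w)=w^Tw+\sum_{j=1}^i\big(w^Tf(j)-R_j\big)^2 .$$

Since $F_i$ is strictly convex, it has a unique minimizer $\hat w(i)$ over $B$. Foster's predictor is

$$S_{\mathscr D}(i)=\hat w(i-1)^Tf(i).$$

**Theorem 1** [Foster (1991), with smaller constants]. *For every binary sequence $R$, every $n\ge1$ and every $M$ in the convex hull of $\mathscr D$,*

$$\overline Q_R(S_{\mathscr D},n)-\overline Q_R(M,n)\le\frac{1+d\log(n+1)}{n}\le\frac{2+d\log(d(n+1))}{n}.$$

*Hence $S_{\mathscr D}$ is as strong as every such $M$.*

Fix $R$, $n$ and $M=w^Tf$. Define the error, the step and the gain at time $i$ by

$$e_i=S_{\mathscr D}(i)-R_i,\qquad x_i=\hat w(i)-\hat w(i-1),\qquad r_i=F_i(\hat w(i-1))-F_i(\hat w(i)).$$

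Note that $|e_i|\le1$. The next two claims are Foster's opening reduction, put in the form that Lemma 1 needs.

**Claim A.** $\displaystyle n\big(\overline Q_R(S_{\mathscr D},n)-\overline Q_R(M,n)\big)\le1-\frac1d+\sum_{i=1}^nr_i.$

**Proof.** Since $F_i(\hat w(i-1))=F_{i-1}(\hat w(i-1))+e_i^2$, we have

$$\sum_{i=1}^ne_i^2=F_n(\hat w(n))-F_0(\hat w(0))+\sum_{i=1}^nr_i .$$

Here $F_0(\hat w(0))=1/d$ and $F_n(\hat w(n))\le F_n(w)\le1+n\overline Q_R(M,n)$. □

**Claim B.** *If $y_i=e_ix_i$, then $1+2f(i)^Ty_i+q_i(y_i)\le1-r_i$.*

**Proof.** Expanding the quadratic $F_i$ about $\hat w(i-1)$ gives

$$-r_i=x_i^T\nabla F_{i-1}(\hat w(i-1))+2e_if(i)^Tx_i+q_i(x_i).$$

The first term is nonnegative, because $\hat w(i-1)$ minimizes $F_{i-1}$ on the segment from $\hat w(i-1)$ to $\hat w(i)$. The second equals $2f(i)^Ty_i$. The third is at least $e_i^2q_i(x_i)=q_i(y_i)$. □

**Proof of Theorem 1.** By Lemma 1 and Claim B, each $1-r_i$ is nonnegative and

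$$(n+1)^{-d}\le\prod_{i=1}^n(1-r_i)\le\exp\Big(-\sum_{i=1}^nr_i\Big).$$

So $\sum r_i\le d\log(n+1)$, and Claim A gives the bound. The bound tends to 0, so $S_{\mathscr D}$ is as strong as $M$. □

This completes the proof of Foster's main theorem. His extension to countable sets of predictors is deduced from its statement, and so needs no change.

The simplex has dimension $d-1$. To take advantage of this, we need only alter the first $d$ columns of the matrix.

**Theorem 2.** *For every binary sequence $R$, every $n\ge1$ and every $M$ in the convex hull of $\mathscr D$,*

$$\overline Q_R(S_{\mathscr D},n)-\overline Q_R(M,n)\le\frac{(d-1)\log(n+2)}{n}.$$

**Proof.** Take the matrix $C$ of Lemma 1 with $y_i=e_ix_i$. Replace its first $d$ columns $a_1,\dots,a_d$ by

$$a_1-a_d,\ \dots,\ a_{d-1}-a_d,\qquad[1/d,\dots,1/d,0,\dots,0]^T,$$

where the last vector has $d$ nonzero entries.

The coordinates of $y_i$ sum to zero, so $Ay_i$ is a combination of the first $d-1$ new columns. The same subtractions as before therefore give a block lower triangular matrix whose lower right block has determinant 1. The upper left $d\times d$ block also has determinant 1, since adding its other rows to its last row makes it upper triangular with unit diagonal.

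The first $d-1$ new columns have squared length at most $n+2$, and the next has squared length $1/d$. Hadamard's inequality and Claim B give

$$1\le\frac{(n+2)^{d-1}}{d}\exp\Big(-\sum_{i=1}^nr_i\Big).$$

Thus $\sum r_i\le(d-1)\log(n+2)-\log d$. Now use Claim A and $1-1/d\le\log d$. □

**Example.** For $S_{\mathscr D}$, the coefficient $d-1$ is the best possible. Fix $d\ge2$ and $0<\varepsilon\le1/d$, and let $R_i=1$ for all $i$. Let $f_k(i)=\varepsilon$ if $i\equiv k\pmod d$, and $f_k(i)=0$ otherwise. The equally weighted combination $M$ misses by $\gamma=1-\varepsilon/d$ at every step.

At time $i=md+p$, where $0\le p<d$, put

$$h=\frac{\varepsilon\gamma}{1+(m+1-p/d)\varepsilon^2}.$$

Give weight $1/d+(1-p/d)h$ to each of the first $p$ predictors and weight $1/d-ph/d$ to each of the others. This point lies in $B$, because $0<h\le1/d$. Half the $k$th partial derivative of $F_i$ is $(1+n_k\varepsilon^2)w_k-n_k\varepsilon$, where $n_k=m+1$ for $k\le p$ and $n_k=m$ otherwise. At this point these derivatives are all equal, so the point is $\hat w(i)$.

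At time $i+1$ only $f_{p+1}$ is nonzero, so

$$e_{i+1}^2=\Big(\gamma+\frac{\varepsilon ph}{d}\Big)^2\ge\gamma^2+\frac{2p}{d}\cdot\frac{\gamma^2}{m+1+\varepsilon^{-2}} .$$

Summing over $0\le p<d$ and $0\le m<N$ gives, for $n=Nd$,

$$n\big(\overline Q_R(S_{\mathscr D},n)-\overline Q_R(M,n)\big)\ge\gamma^2(d-1)\sum_{m=1}^{N}\frac1{m+\varepsilon^{-2}}=\gamma^2(d-1)\log n-O(1),$$

with $d$ and $\varepsilon$ fixed. A small $\varepsilon$ makes $\gamma^2$ as close to 1 as we please. The example concerns $S_{\mathscr D}$ only; it is not a lower bound for other ways of combining forecasts.
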